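# Noise undressing of correlation matrices generated by a hidden network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ time series with variances at most one. Each is a linear combination, of total absolute weight at most $K$, of the unit-variance nodes of a hidden harmonic network. The network may have any size, topology and condition number. The model contains overlapping clusters, hierarchies of any depth and all ferromagnetic Gaussian fields with hidden sites. We give a polynomial-time estimator which, from $D$ Gaussian observations, reconstructs the square root of the bare correlation matrix with squared error $O(K D^{-1/4}\log^{7/4}(ND))$ per series. For bounded $K$, a record of length polylogarithmic in $N$ is therefore enough. The estimator needs no knowledge of the model, and its guarantee extends to matrices that are only close to the model. It also handles finite moments of order above two, at a slower rate, and unknown increasing distortions of Gaussian marginals. Under the planted clique conjecture the Gaussian rate is optimal in polynomial time, up to logarithms, for $D\le N\le D^{O(1)}$ and $1\le K\le D^{1/4}/\log^2 D$.

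## I. Introduction

Large systems are often observed for a time that is short compared with their size. The empirical correlation matrix of $N$ series of length $D$ is then dominated by sampling noise. For $D\sim N$ much of its spectrum resembles that of a random matrix [2], and for $D\ll N$ almost all its eigenvalues vanish.

Giada and Marsili [1] asked how the bare matrix can be extracted from such data. They started from Noh's *Ansatz* [3], in which every series follows one of several independent hidden factors. A single cluster structure proved too rigid. They considered overlapping clusters and general factor models, and met two obstacles: overfitting and the cost of simulation. Their undressed matrix was finally built from a thermal average, at a temperature chosen by eye.

Here we overcome both obstacles in a much larger model, provided each series has a moderate total loading. The hidden factors may overlap arbitrarily and may also interact through an arbitrary harmonic network. Neither the correlation matrix nor its inverse need be sparse or of low rank, and the hidden structure need not be identifiable.

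Earlier guarantees cover other situations. Random matrix cleaning corrects the eigenvalues but keeps the noisy eigenvectors [4]. Thresholding requires a sparse matrix, possibly after a few strong factors are removed [5]. Latent graphical models have been treated with few hidden variables and $D$ at least of order $N$ [6], and latent trees with bounds on the edge strengths [7]. Bing, Bunea, Ning and Wegkamp [8] recover overlapping clusters with correlated factors, if every factor has two series that load on it alone.

Three works are closest to ours. Kelner, Koehler, Meka and Moitra [9] learn ferromagnetic and walk-summable networks without condition number bounds, when the network is sparse and fully observed. Soloff, Guntuboyina and Jordan [10] estimate any ferromagnetic Gaussian model at rate $\sqrt{\log N/D}$ in symmetrized Stein loss. That rate is faster than ours, but their loss gives little weight to the large eigenvalues, and overlapping clusters generally fall outside their class. Bhaskara and Tai [11] find approximate sparse factorizations without identifiability, but of a given data matrix rather than of the population. We know of no earlier polynomial-time guarantee with $D\ll N$ for the class studied here.

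We prove three results. *1)* One explicit estimator satisfies an error bound for every matrix with variances at most one. The bound measures how well the matrix is approximated by a sparse one at each resolution separately. *2)* Every hidden harmonic network has such approximations, with bounds that do not depend on the network. *3)* A substantially better polynomial-time estimator would detect planted cliques below the conjectured threshold.

## II. The Method

Throughout, $N,D\ge3$, $\ell=\log(ND)$, and $c$ denotes positive absolute constants. We write $\langle A,B\rangle=\mathrm{Tr}\,A^TB$ and $X+t$ for $X+tI$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. We also set $\|A\|_{\rm row}=\max_i\sum_j|A_{ij}|$.

Let $\eta_1,\dots,\eta_L$ be centered Gaussian variables with unit variances and energy $\frac12\eta^T\Theta\eta$, where $\Theta\succ0$. Define $\bar\Theta_{uu}=\Theta_{uu}$ and $\bar\Theta_{uv}=-|\Theta_{uv}|$ for $u\ne v$. We call $\eta$ a *harmonic network* if $\bar\Theta\succeq0$. This is the closed version of walk-summability [12], and it is unaffected by rescaling the nodes.

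The condition holds for all ferromagnetic couplings, since then $\bar\Theta=\Theta$. It also holds whenever $\eta^T\Theta\eta$ is a sum of two-body terms $(a_e\eta_u+b_e\eta_v)^2$ of any signs, because then $x^T\bar\Theta x\ge\sum_e(|a_ex_u|-|b_ex_v|)^2$.

Our *Ansatz* is

$$\xi_i=\sum_{u=1}^L B_{iu}\eta_u,\qquad \|B\|_{\rm row}\le K. \tag{1}$$

Let $\mathcal F_K$ be the set of resulting matrices $C=B\Theta^{-1}B^T$ with $C_{ii}\le1$. There is no bound on $L$, on the degrees, or on the number of series that load on a node. The class includes the following models.

- Noh's model, with $K=1$. The $\xi_i$ are themselves taken as nodes, with terms $(\sqrt{1+g_s}\,\xi_i-\sqrt{g_s}\,\eta_s)^2$.
- Gaussian trees of any depth, and ferromagnetic Gaussian fields on any graph, however close to criticality, observed on any subset of sites. Again $K=1$.
- The overlapping cluster model and the factor model of Ref. [1]. If each series loads on at most $k$ factors, then $K\le\sqrt{k+1}$.
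- Averages $\sum_rP_rC_r$ of matrices in $\mathcal F_1$, with $K=\sum_r\sqrt{P_r}$.

We measure errors by

$$\Delta(X,C)=\frac1N\|X^{1/2}-C^{1/2}\|_F^2 . \tag{2}$$

If synthetic and true Gaussian data are driven by the same noise, $\Delta$ is their mean square difference per series. For matrices of trace at most $N$ we have $\Delta\le2$ and $\|X-C\|_{\rm tr}\le2N\sqrt\Delta$. In particular, the ordered eigenvalues differ by at most $2\sqrt\Delta$ on average.

Entrywise accuracy does not make $\Delta$ small. For example, the empirical matrix of uncorrelated series has $\Delta\ge1-D/N$. We shall instead compare entries after filtering the data through the current guess.

Let $\mathcal T$ be the set of powers of two in $[1/D,2N]$, and let $T=|\mathcal T|\le c\ell$. For $X\succeq0$ define

$$Q_t=Q_t(X)=t(X+t)^{-1}.$$

This filter suppresses the modes to which $X$ assigns a variance much larger than the resolution $t$. Stack the blocks $Q_t$ and $I-Q_t$, for $t\in\mathcal T$, into a matrix $R=R(X)$ with $n=2TN$ rows. Each row $r_\alpha$ is row $i(\alpha)$ of its block. The blocks commute with $X$ and lie between $0$ and $I$, so

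$$R^TR\preceq T I,\qquad r_\alpha^TXr_\alpha\le X_{i(\alpha)i(\alpha)}. \tag{3}$$

The estimator couples two Gibbs measures. The first is the guess $X$. In the second, each filtered series $\alpha$ carries a Potts variable $(\alpha',\sigma)$, which names a partner and a sign $\sigma=\pm1$. These variables search for pairs whose correlation is badly predicted.

Fix a cutoff $a\ge1$, to be specified below, and set

$$b=a+1,\qquad \beta_1=\frac1{5bT}\sqrt{\frac{\log(N+1)}D},\qquad \beta_2=\frac1{2b}\sqrt{\frac{\log 2n}D}.$$

Start from the $N\times N$ matrix $Z=0$ and fields $\phi_\alpha(\alpha',\sigma)=0$. On each day $d=1,\dots,D$, do the following.

1. Set $X=X_d=Ne^{\beta_1Z}/(1+\mathrm{Tr}\,e^{\beta_1Z})$ and $R=R(X)$.

2. For each $\alpha$, let $\pi_\alpha\propto e^{\beta_2\phi_\alpha}$ be a probability distribution on the $2n$ states. Define the occupations and the pairing matrix
$$m_{\alpha'}=\sum_{\alpha,\sigma}\pi_\alpha(\alpha',\sigma),\qquad \Lambda_{\alpha\alpha'}=\frac{\pi_\alpha(\alpha',+)-\pi_\alpha(\alpha',-)}{\max(1,m_{\alpha'})}.$$

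3. Observe $\xi(d)$. Put $y=R\xi(d)$ and $z=yy^T-RXR^T$. Let $\tilde z$ be $z$ with its entries clipped to $[-b,b]$. Add $\sigma\tilde z_{\alpha\alpha'}-b\,\mathbf 1[m_{\alpha'}>1]$ to $\phi_\alpha(\alpha',\sigma)$.

4. Add $V=\frac12R^T(\Lambda+\Lambda^T)R+2U$ to $Z$. Here, with $i=i(\alpha)$ and $e_i$ the coordinate vectors,
$$U=\sum_\alpha\Big\{a\,\mathbf 1[y_\alpha^2>a]\,(r_\alpha r_\alpha^T-e_ie_i^T)-\mathbf 1[X_{ii}>1]\,e_ie_i^T\Big\}.$$

The undressed matrix is

$$\hat C=\frac1D\sum_{d=1}^DX_d .$$

It is positive definite and has trace at most $N$. We work in real arithmetic and count a diagonalization as $O(N^3)$ operations. The total cost is then $O(DN^3\ell^2)$. Neither $K$ nor any property of the network is an input.

## III. The data

Let $C\succeq0$ be any matrix with $C_{ii}\le1$, and let $\mathbb E_d$ denote expectation given the days before $d$. We assume that, for some $\omega\ge0$ and every day,

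$$\big\|\mathbb E_d\,\xi\xi^T-C\big\|_{\rm tr}\le\omega N,\qquad \sum_\alpha\mathbb E_d\big((r_\alpha\cdot\xi)^2-a\,r_\alpha^TCr_\alpha\big)_+\le\omega N. \tag{4}$$

The second condition is required for all finite families of vectors with $\sum_\alpha r_\alpha r_\alpha^T\preceq I$. For such a family, $\sum_\alpha r_\alpha^TCr_\alpha\le N$. The effective noise level is

$$\delta=a\sqrt{\ell/D}+\omega .$$

Three kinds of data satisfy (4).

*1) Gaussian data.* Let the days be independent with law $\mathcal N(0,C)$. A standard normal variable $g$ obeys $\mathbb E(g^2-a)_+\le4e^{-a/2}$. With $a=2\log D$ we get $\omega=4/D$ and $\delta\le c\ell^{3/2}D^{-1/2}$.

*2) Heavy tails.* Suppose $\mathbb E_d\,\xi\xi^T=C$ and $\mathbb E_d|r\cdot\xi|^q\le M_q(r^TCr)^{q/2}$ for all $r$, with some $q>2$. Take $a=D^{1/q}$ and use $(x^2-a)_+\le|x|^qa^{1-q/2}$. Then $\delta\le(\sqrt\ell+M_q)D^{1/q-1/2}$.

*3) Unknown marginals.* Suppose we observe $f_i(\zeta_i)$ on $2D$ independent days, where $\zeta\sim\mathcal N(0,C)$, $C_{ii}=1$, and the $f_i$ are unknown and strictly increasing. Keep $D$ days as a reference sample. On each remaining day, rank the new value among itself and the $D$ reference values. Let $\xi_i$ be the mean of the standard normal order statistic of that rank.

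Let $\varepsilon^2$ be the mean of $|\xi-\zeta|^2/N$ given the reference sample. Then $\mathbb E\varepsilon^2$ is the average variance of the $D+1$ normal order statistics. This is at most the expected squared Wasserstein distance between a normal sample of that size and its law, which is at most $c\log D/D$ [13].

Now take $a=4\log D$. The Cauchy–Schwarz inequality and $(x+x')^2\le2x^2+2x'^2$ give (4), conditionally on the reference sample, with $\omega=8/D+2\varepsilon+2\varepsilon^2$. Hence $\mathbb E\delta\le c\ell^{3/2}D^{-1/2}$, as in the Gaussian case. The observed series need not have any finite moment.

To state the results, let

$$\mathcal J(\Sigma,\Sigma')=\mathrm{Tr}\,(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma-2I).$$

This is twice the symmetrized relative entropy of two centered Gaussian laws. For $\kappa\ge1$ define

$$\mathcal A_\kappa(C)=\frac1N\sum_{t\in\mathcal T}t\,\min\big\{\mathcal J(C+t,S+t):\ S\succeq0,\ \|S\|_{\rm row}\le\kappa t\big\}. \tag{5}$$

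A different approximation $S$ is allowed at every resolution.

**Theorem 1.** *Let $C\succeq0$ have $C_{ii}\le1$, and let the data satisfy (4). Then, for every $\kappa\ge1$,*

$$\mathbb E\,\Delta(\hat C,C)\le c\,\big[\mathcal A_\kappa(C)+\kappa\ell\delta\big].$$

**Theorem 2.** *Under the same assumptions, for every $K\ge1$ and every $C_0\in\mathcal F_K$,*

$$\mathbb E\,\Delta(\hat C,C)\le c\,\ell\,\big[\Delta(C,C_0)+K\sqrt\delta\,\big].$$

*In particular, if $C\in\mathcal F_K$ and the data are of the first or third kind, then*

$$\mathbb E\,\Delta(\hat C,C)\le c\,K\,\ell^{7/4}D^{-1/4}. \tag{6}$$

Thus $D\ge c(K/\epsilon)^4\ell^7$ observations give expected error at most $\epsilon$, uniformly over all hidden networks.

**Theorem 3.** *Let $N,K,\nu$ be efficiently computable functions of $D\to\infty$, with $D\le N\le D^{O(1)}$, $\nu\le1$ and $1\le K\le\nu D^{1/4}/\log D$. Suppose a randomized polynomial-time estimator $\check C$ satisfies, on Gaussian data,*

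$$\sup_{C\in\mathcal F_K}\mathbb E\,\Delta(\check C,C)=o\big(K\nu^3D^{-1/4}/\log^2D\big).$$

*Then a uniformly placed clique of size $2\lceil\nu\sqrt D\rceil$ in the random graph $G(2D,\frac12)$ can be detected in polynomial time with vanishing error probability.*

We use the planted clique conjecture in the form that forbids this whenever $\nu\to0$. Taking $\nu=\log^{-1/3}D$ shows that (6) is then optimal up to logarithms for $K\le D^{1/4}/\log^2D$. Theorems 1 and 2 are proved in the next three sections, and Theorem 3 in the Appendix.

## IV. Dynamics of the two Gibbs measures

We first show that no fixed pairing of the filtered series exposes a large average error in the guesses. Passing tests that depend on one's own forecast is the idea behind multicalibration [14]. Our tool is the standard bound for matrix exponential weights [15].

**Lemma 1.** *Let $V_1,\dots,V_D$ be symmetric $p\times p$ matrices with $\|V_d\|\le\theta$, and let $D\ge\log p$. Put $\beta=\theta^{-1}\sqrt{\log p/D}$, and let $\rho_d\propto\exp(\beta\sum_{d'<d}V_{d'})$ have unit trace. Then every $\rho\succeq0$ of unit trace satisfies*

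$$\sum_d\langle V_d,\rho-\rho_d\rangle\le2\theta\sqrt{D\log p}.$$

*Proof.* Let $W_d$ be the normalization of $\rho_d$. The Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give

$$W_{d+1}\le W_d\exp\big(\beta\langle V_d,\rho_d\rangle+\beta^2\theta^2\big).$$

Combine this with $W_1=p$ and $\log W_{D+1}\ge\beta\sum_d\langle V_d,\rho\rangle$. ∎

Write $G(X)=R(X)(C-X)R(X)^T$ for the true error of the filtered correlations.

**Lemma 2.** *Assume (4) and $D\ge\log2n$. Every fixed symmetric $n\times n$ matrix $\Lambda^*$ with $\|\Lambda^*\|_{\rm row}\le1$ satisfies*

$$\frac1{ND}\sum_d\mathbb E\,\langle\Lambda^*,G(X_d)\rangle\le18\,bT\sqrt{\frac{\log2n}D}+4\omega T\le c\ell\delta .$$

*Proof.* The absolute row and column sums of $\Lambda_d$ and $\Lambda^*$ are at most one. Both therefore have operator norm at most one.

*The Potts variables.* Define $\pi^*_\alpha$ by putting mass $|\Lambda^*_{\alpha\alpha'}|$ on $(\alpha',\operatorname{sign}\Lambda^*_{\alpha\alpha'})$ and splitting the remaining mass equally between $(\alpha,+)$ and $(\alpha,-)$. Since $\Lambda^*$ is symmetric, all occupations of $\pi^*$ equal one.

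Let $s_d$ be the number of indices with $m_{\alpha'}>1$ on day $d$. Average the increments of $\phi_\alpha$ over $\pi_\alpha^*$ and sum over $\alpha$. The result is $\langle\Lambda^*,\tilde z_d\rangle-bs_d$. With $\pi_\alpha$ in place of $\pi_\alpha^*$, the result is at most

$$\langle\Lambda_d,\tilde z_d\rangle+b\sum_{\alpha'}(m_{\alpha'}-1)_+-b\sum_{\alpha'}m_{\alpha'}\mathbf 1[m_{\alpha'}>1]=\langle\Lambda_d,\tilde z_d\rangle-bs_d .$$

Apply Lemma 1 for each $\alpha$, with diagonal matrices and $\theta=2b$. This gives

$$\sum_d\langle\Lambda^*-\Lambda_d,\tilde z_d\rangle\le8bTN\sqrt{D\log2n}. \tag{7}$$

*The clipping.* Put $w_\alpha=y_\alpha^2+X_{ii}$ and $v_\alpha=r_\alpha^TCr_\alpha$, where $i=i(\alpha)$. By (3), $|z_{\alpha\alpha'}|\le\frac12(w_\alpha+w_{\alpha'})$. Hence, for either $\Lambda=\Lambda_d$ or $\Lambda=\Lambda^*$,

$$|\langle\Lambda,z-\tilde z\rangle|\le\sum_\alpha(w_\alpha-b)_+\le\sum_\alpha\big[(y_\alpha^2-a)_++(X_{ii}-1)_+\big].$$

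An individual filtered series can have a large variance, so this sum need not be small. The term $U$ compensates for it. By (3) and $C_{ii}\le1$,

$$\langle U,C-X\rangle\ge\sum_\alpha\big[a\,\mathbf 1[y_\alpha^2>a](v_\alpha-1)+(X_{ii}-1)_+\big].$$

Moreover, $(y_\alpha^2-a)_+\le a\,\mathbf 1[y_\alpha^2>a](v_\alpha-1)+(y_\alpha^2-av_\alpha)_+$. Therefore

$$|\langle\Lambda,z-\tilde z\rangle|\le\langle U,C-X\rangle+\sum_\alpha(y_\alpha^2-av_\alpha)_+ . \tag{8}$$

By (3) and (4), the last sum has expectation at most $\omega TN$.

*The guess.* The matrices $X_d$ and $\Lambda_d$ are fixed before day $d$. So (4) gives $|\mathbb E_d\langle\Lambda,z_d-G(X_d)\rangle|\le\omega TN$ for both choices of $\Lambda$. Together with (7) and (8), this yields

$$\sum_d\mathbb E\langle\Lambda^*,G(X_d)\rangle\le\mathbb E\sum_d\langle V_d,C-X_d\rangle+8bTN\sqrt{D\log2n}+4\omega TND .$$

The matrix $U$ is a difference of positive semidefinite matrices of norms at most $aT$ and $2bT$. Hence $\|V_d\|\le5bT$. Apply Lemma 1 in dimension $N+1$ to $V_d\oplus0$, with $\rho=(C/N)\oplus(1-\mathrm{Tr}\,C/N)$. It bounds the first sum on the right by $10bTN\sqrt{D\log(N+1)}$. ∎

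## V. Screening the hidden network

We now bound the approximation error (5). Adding masses to the nodes screens their correlations, and we show that a small total mass always suffices. Weakening correlations by a small amount of pinning is a known idea [16]. Here the masses are placed by solving an obstacle problem, which controls every row at once.

**Lemma 3.** *Let $C_0\in\mathcal F_K$ with $K\ge1$, and let $t,\kappa>0$. There is a matrix $S$ with $0\preceq S\preceq C_0$ and*

$$\|S\|_{\rm row}\le\kappa t,\qquad \mathrm{Tr}\,[(S+t)^{-1}(C_0-S)]\le\frac{2K^2N}{\kappa t}.$$

*Proof.* Write $C_0=B\Phi B^T$ with $\Phi=\Theta^{-1}$. Put

$$f_u=\frac K{\kappa t}\Big(\sum_i|B_{iu}|+\frac1L\Big)>0,\qquad\text{so that}\qquad\sum_uf_u\le\frac{2K^2N}{\kappa t}.$$

Let $x$ minimize $\frac12x^T\bar\Theta x-f\cdot x$ over $[0,1]^L$. At a coordinate with $x_u=0$, the derivative would be at most $-f_u<0$. Hence all $x_u$ are positive.

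The first-order conditions now show that $h=f-\bar\Theta x$ is nonnegative and vanishes wherever $x_u<1$. With $H=\operatorname{diag}(h)$, we obtain

$$(\bar\Theta+H)x=f,\qquad \sum_uh_u=f\cdot x-x^T\bar\Theta x\le\sum_uf_u . \tag{9}$$

Define $\Psi=(\Theta+H)^{-1}\preceq\Phi$ and $S=B\Psi B^T\preceq C_0$.

Suppose $|g_u|\le f_u$ for all $u$, and put $\psi=\Psi g$. Let $\lambda=\max_u|\psi_u|/x_u$. At a maximizing node,

$$f_u\ge|g_u|\ge\lambda\Big[(\Theta_{uu}+h_u)x_u-\sum_{v\ne u}|\Theta_{uv}|x_v\Big]=\lambda f_u .$$

Thus $\lambda\le1$, and $\|\Psi g\|_\infty\le1$. Apply this to $g=(K/\kappa t)B^Tw$ with $\|w\|_\infty\le1$. Since $\|B\|_{\rm row}\le K$, we get $\|Sw\|_\infty\le\kappa t$. This is the first bound.

For the second, note that $\Psi^{1/2}B^T(S+t)^{-1}B\Psi^{1/2}\preceq I$. Since $\Phi_{uu}=1$,

$$\mathrm{Tr}\,[(S+t)^{-1}B(\Phi-\Psi)B^T]\le\mathrm{Tr}\,[\Psi^{-1}(\Phi-\Psi)]=\mathrm{Tr}\,H\Phi=\sum_uh_u .$$

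Equation (9) completes the proof. ∎

The same $S$ serves for matrices that only approximately follow the *Ansatz*.

**Lemma 4.** *For all $C\succeq0$, $K,\kappa\ge1$ and $C_0\in\mathcal F_K$,*

$$\mathcal A_\kappa(C)\le T\,\big[12\,\Delta(C,C_0)+16K^2/\kappa\big].$$

*Proof.* Fix $t$ and take $S$ from Lemma 3. Put $\Sigma=C+t$, $\Sigma_0=C_0+t$ and $\Sigma'=S+t$. Define the $N\times2N$ matrices $A=(C^{1/2},\sqrt t\,I)$ and $A_0=(C_0^{1/2},\sqrt t\,I)$. Let

$$\epsilon=\|A-A_0\|_F^2/t=N\Delta(C,C_0)/t,\qquad \tau=\mathrm{Tr}\,[\Sigma'^{-1}(C_0-S)].$$

If $x_j$ are the singular values of $\Sigma'^{-1/2}A$, then

$$\mathcal J(\Sigma,\Sigma')=\sum_j(x_j-x_j^{-1})^2\le4\sum_j(x_j-1)^2+4\sum_j(x_j^{-1}-1)_+^2 .$$

We use Mirsky's inequality: the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance.

The singular values $x_j^0$ of $\Sigma'^{-1/2}A_0$ are at least one. So $\sum_j(x_j^0-1)^2\le\sum_j((x_j^0)^2-1)=\tau$. Mirsky's inequality then gives $\sum_j(x_j-1)^2\le2\epsilon+2\tau$.

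Since $\Sigma'\preceq\Sigma_0$, the ordered numbers $x_j^{-1}$ are bounded by the singular values of $\Sigma^{-1/2}A_0$. All singular values of $\Sigma^{-1/2}A$ equal one. Hence $\sum_j(x_j^{-1}-1)_+^2\le\epsilon$.

We conclude that $\mathcal J(\Sigma,\Sigma')\le12\epsilon+8\tau$. Multiply by $t/N$, use Lemma 3 and sum over $t$. ∎

## VI. Noise Undressing

It remains to show that a guess which passes the filtered pair tests is close to $C$ as a whole. This follows from a deterministic inequality.

**Lemma 5.** *Let $C,X,S\succeq0$ and $t>0$. Put*

$$E_t(S,X)=\big\langle S-X,\ (X+t)^{-1}(C-X)(X+t)^{-1}\big\rangle .$$

*Then*

$$\|Q_t(X)-Q_t(C)\|_F^2\le16\,\big[E_t(S,X)+\mathcal J(C+t,S+t)\big].$$

*Proof.* With $\Sigma=C+t$, set

$$Y=\Sigma^{1/2}(X+t)^{-1}\Sigma^{1/2},\qquad P=\Sigma^{-1/2}(S+t)\Sigma^{-1/2}.$$

Let $y_j$ be the eigenvalues of $Y$, and let $p_j$ be the diagonal entries of $P$ in an eigenbasis of $Y$. Then

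$$E_t=\mathrm{Tr}\,[(P-Y^{-1})(Y^2-Y)]=\sum_j(p_jy_j-1)(y_j-1).$$

Since $(P^{-1})_{jj}\ge1/p_j$, we also have $\mathcal J\ge\sum_j(p_j-1)^2/p_j$.

For positive $p$ and $y$,

$$(py-1)(y-1)=p(y-1)^2+(p-1)(y-1)\ge\frac p2(y-1)^2-\frac{(p-1)^2}{2p}.$$

Treating $p_j\ge\frac12$ and $p_j<\frac12$ separately, we find

$$E_t+\mathcal J\ge\frac12\sum_j\Big[p_j(y_j-1)^2+\frac{(p_j-1)^2}{p_j}\Big]\ge\frac14\sum_j\min\{(y_j-1)^2,1\}\ge\frac14\sum_j\Big(\frac{y_j-1}{y_j+1}\Big)^2 .$$

Let $W=Q_t(X)+Q_t(C)$. The eigenvalues of $W^{-1/2}[Q_t(X)-Q_t(C)]W^{-1/2}$ are exactly $(y_j-1)/(y_j+1)$. Since $\|W\|\le2$, the lemma follows. ∎

The different resolutions together control the error (2).

**Lemma 6.** *If $C,X\succeq0$ have trace at most $N$, then*

$$\Delta(X,C)\le\frac1D+\frac{32}N\sum_{t\in\mathcal T}t\,\|Q_t(X)-Q_t(C)\|_F^2 .$$

*Proof.* Let $\mu_j$ and $\lambda_k$ be the eigenvalues of $X$ and $C$. For any function $f$,

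$$\|f(X)-f(C)\|_F^2=\sum_{j,k}O_{jk}\,[f(\mu_j)-f(\lambda_k)]^2, \tag{10}$$

where the $O_{jk}$ are the squared overlaps of the eigenvectors and sum to $N$. It therefore suffices to compare two numbers $0\le\mu\le\lambda\le N$.

If $\lambda<1/D$, then $(\sqrt\lambda-\sqrt\mu)^2\le1/D$. Otherwise choose $t\in\mathcal T\cap[\lambda,2\lambda)$. For this $t$,

$$t\Big(\frac t{\mu+t}-\frac t{\lambda+t}\Big)^2\ge\frac{(\lambda-\mu)^2}{16t}\ge\frac{(\sqrt\lambda-\sqrt\mu)^2}{32}.\qquad∎$$

*Proof of Theorem 1.* If $D<\log2n$, the claim follows from $\Delta\le2$. Otherwise, let $S_t$ attain the minima in (5), and take

$$\Lambda^*=\frac1{\kappa+1}\bigoplus_{t\in\mathcal T}\begin{pmatrix}S_t/t&-I/2\\-I/2&0\end{pmatrix}.$$

This matrix is symmetric, does not depend on the data, and has $\|\Lambda^*\|_{\rm row}\le1$. The identity $Q_tXQ_t=tQ_t(I-Q_t)$ gives

$$(\kappa+1)\langle\Lambda^*,G(X)\rangle=\sum_t t\,E_t(S_t,X).$$

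By Lemmas 5 and 6, every $X\succeq0$ of trace at most $N$ satisfies

$$\Delta(X,C)\le\frac1D+512\Big[\mathcal A_\kappa(C)+\frac{\kappa+1}N\langle\Lambda^*,G(X)\rangle\Big]. \tag{11}$$

The function $N\Delta(X,C)=\mathrm{Tr}\,X+\mathrm{Tr}\,C-2\,\mathrm{Tr}\,X^{1/2}C^{1/2}$ is convex in $X$, because the square root is operator concave. Average (11) over $X_1,\dots,X_D$ and apply Lemma 2. ∎

*Proof of Theorem 2.* We may assume $\delta\le1$, since $\Delta\le2$. Insert Lemma 4 in Theorem 1 and choose $\kappa=K/\sqrt\delta$. The values of $\delta$ in Sec. III give (6). For data of the third kind, apply the bound conditionally on the reference sample and use $\mathbb E\sqrt\delta\le\sqrt{\mathbb E\delta}$. ∎

## VII. Discussion and Conclusions

Within the *Ansatz* (1), the bare correlations can be recovered without finding the structure that produced them. The number of factors, the sizes of the clusters and the correlation length of the network do not enter the bound. Only the total loading of a single series does. Ref. [1] anticipated difficulties for rank-based undressing when the marginals have no second moment. For increasing distortions of Gaussian data, Theorem 2 shows that the present estimator has no such difficulty.

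The restriction to two-body terms cannot simply be dropped. With squares involving three nodes, one can build the partial sums of any linear combination of independent Gaussians, up to arbitrarily small noise. The resulting class, already at $K=1$, is dense among all $C\succeq0$ with $C_{ii}\le1$. No estimator handles that set when $D=o(N)$. Indeed, let $C$ be the projector on a uniformly random subspace of dimension $\lfloor N/2\rfloor$. Given the data, the part of this subspace orthogonal to the observations is still uniform, so every estimator has $\mathbb E\Delta\ge\frac14-o(1)$.

The error we control is an average over the series. It does not guarantee accuracy for every individual portfolio. We have not optimized constants or logarithms, and the bounds are not numerically informative at the sample sizes of Ref. [1].

Two questions remain open here. One is the best rate on $\mathcal F_K$ with unlimited computation. The other is whether an analogue of Lemma 3 holds for hidden Ising or Potts ferromagnets at all temperatures. By Theorem 1, such an analogue would extend the same estimator to those models, for data satisfying (4).

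## Appendix

We prove Theorem 3, allowing exact sampling of real random variables. The link between sparse factors and planted cliques is due to Berthet and Rigollet [17]. The first step below adapts the Gaussianization of Ma and Wu [18] and the random rotations of Brennan and Bresler [19]. We then hide the resulting factor among many simulated ones.

Set

$$p=\lceil\nu\sqrt D\rceil,\quad k=KD^{1/4},\quad M=\lceil kN/p\rceil,\quad \mu=\frac1{10\sqrt{\log D}},\quad \gamma=\frac{\mu^2p}{9D}.$$

Then

$$p\ge k\log D,\qquad kp=o(N),\qquad p\gamma=O(1/\log D),\qquad k\sqrt\gamma=o(K).$$

The hypothesis on the estimator reads $\mathbb E\Delta=o(kp\gamma^2)$.

*From the graph to one factor.* Split the vertices into halves $V_1,V_2$. In the planted case, let $A_1,A_2$ be the parts of the clique in each half.

Let $\varphi$ be the standard normal density. Let $f$ be the density of $\mathcal N(\mu,1)$ conditioned on $|x|\le4\sqrt{\log D}$. For large $D$, we have $f\le2\varphi$, and $f$ is within $D^{-7}$ of $\mathcal N(\mu,1)$ in total variation.

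Replace each edge between the halves by a draw from $f$, and each non-edge by a draw from $2\varphi-f$. A fair bit becomes exactly standard normal. In the planted case we obtain, up to $o(1)$ in total variation,

$$Y=\mu\mathbf 1_{A_1}\mathbf 1_{A_2}^T+W,$$

where $W$ is a $D\times D$ standard Gaussian matrix.

Draw a $D\times D$ matrix $\Gamma$ with independent $\mathcal N(0,1/(9D))$ entries. With probability $1-o(1)$ we have $\|\Gamma\|\le1$; otherwise stop with an arbitrary answer. Form

$$Y\Gamma+W'(I-\Gamma^T\Gamma)^{1/2},$$

with $W'$ a fresh standard Gaussian matrix. Given $\Gamma$, its noise part is standard Gaussian. Append $N-D$ rows of noise, permute the rows at random and give them random signs.

Up to $o(1)$ in total variation, jointly with $v_1$, the columns are now independent draws from $\mathcal N(0,I+v_1v_1^T)$. Here $v_1$ has a uniform support $I_1$ of size $|A_1|$, and entries $\pm\mu\sqrt{|A_2|/(9D)}$ on it.

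*Hiding the factor.* Simulate independent copies $v_2,\dots,v_M$ of $v_1$, with supports $I_u$. Add the corresponding independent Gaussian factors to the data, and divide by two. The covariance becomes

$$C=\frac14\Big(I+\sum_{u=1}^Mv_uv_u^T\Big).$$

By Chernoff bounds, the following hold with probability $1-o(1)$:

- every support has size in $[p/2,3p/2]$;
- all nonzero squared entries of the $v_u$ lie in $[\gamma/2,3\gamma/2]$;
- every series lies in at most $2k$ supports.

The independent matrices $v_uv_u^T$ have norm at most $p\gamma$, and their sum has mean at most $2k\gamma I$. The matrix Chernoff bound [20] therefore gives

$$\Pr\Big(\Big\|\sum_uv_uv_u^T\Big\|\ge1\Big)\le N(2ek\gamma)^{1/(p\gamma)}=o(1).$$

On these events $\|C\|\le\frac12$, and each series has total loading at most $\frac12(1+2k\sqrt{3\gamma/2})\le K$. So $C\in\mathcal F_K$.

*The estimate exposes most factors.* Run the estimator, and lower its eigenvalues above $\frac12$ to $\frac12$. Call the result $C'$. Equation (10) and Markov's inequality give, with probability $1-o(1)$,

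$$\|C'-C\|_F^2\le2N\Delta(\check C,C)=o(Nkp\gamma^2).$$

Link distinct series $i,j$ if $|C'_{ij}|\ge\gamma/16$. Call a pair *wrong* if $|C'_{ij}-C_{ij}|\ge\gamma/16$. There are $o(Nkp)$ wrong pairs. Unless it is wrong, a pair lying in exactly one support is linked, and a pair lying in none is not.

Consider triples $(u,i,j)$ with distinct $i,j\in I_u$ whose pair also lies in another support. Their expected number is $O(M^2p^4/N^2)=o(Nkp)$. Hence, with probability $1-o(1)$, only $o(Nkp)$ triples have an unlinked pair.

Call $i\in I_u$ *good* for $u$ if it has at least $p/4$ links into $I_u$ and at most $4kp$ links in total. By the preceding count, the first condition fails for only $o(Nk)$ pairs $(i,u)$. Each row of $C$ has at most $3kp$ nonzero off-diagonal entries. So the second condition fails for $o(N)$ series, which again account for $o(Nk)$ pairs $(i,u)$.

It follows that all but $o(M)$ supports contain a good series. The factors are exchangeable, so $I_1$ contains one with probability $1-o(1)$.

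*The test.* For each series with at most $4kp$ links, take its linked partners that came from $V_1$. Count edges minus non-edges among these vertices in the original graph. Declare a clique if some count exceeds $p^2/100$.

The edges inside $V_1$ have not been used so far. Apart from clique edges, each count is therefore a sum of at most $8k^2p^2$ independent fair signs. By Hoeffding's inequality, all these sums have modulus at most $p^2/100$, except with probability $2Ne^{-cp^2/k^2}=o(1)$.

Without a planted clique the test thus declares none. With one, a good series in $I_1$ collects at least $p^2/40$ clique edges, and the test declares a clique. ∎

## References

[1] L. Giada and M. Marsili, Phys. Rev. E **63**, 061101 (2001); cond-mat/0101237.

[2] L. Laloux, P. Cizeau, J.-P. Bouchaud and M. Potters, Phys. Rev. Lett. **83**, 1467 (1999).

[3] J. D. Noh, Phys. Rev. E **61**, 5981 (2000).

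[4] O. Ledoit and S. Péché, Probab. Theory Relat. Fields **151**, 233 (2011); J. Bun, J.-P. Bouchaud and M. Potters, Phys. Rep. **666**, 1 (2017).

[5] P. Bickel and E. Levina, Ann. Statist. **36**, 2577 (2008); J. Fan, Y. Liao and M. Mincheva, J. R. Stat. Soc. B **75**, 603 (2013).

[6] V. Chandrasekaran, P. Parrilo and A. Willsky, Ann. Statist. **40**, 1935 (2012).

[7] M. J. Choi, V. Tan, A. Anandkumar and A. Willsky, J. Mach. Learn. Res. **12**, 1771 (2011).

[8] X. Bing, F. Bunea, Y. Ning and M. Wegkamp, *Adaptive estimation in structured factor models with applications to overlapping clustering*, arXiv:1704.06977.

[9] J. Kelner, F. Koehler, R. Meka and A. Moitra, *Learning some popular Gaussian graphical models without condition number bounds*, NeurIPS (2020).

[10] J. Soloff, A. Guntuboyina and M. Jordan, *Covariance estimation with nonnegative partial correlations*, arXiv:2007.15252.

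[11] A. Bhaskara and W. M. Tai, *Approximate guarantees for dictionary learning*, COLT (2019); arXiv:1905.12091.

[12] D. Malioutov, J. Johnson and A. Willsky, J. Mach. Learn. Res. **7**, 2031 (2006).

[13] S. Bobkov and M. Ledoux, *One-dimensional empirical measures, order statistics, and Kantorovich transport distances*, Mem. Amer. Math. Soc. **261** (2019).

[14] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum, ICML (2018).

[15] K. Tsuda, G. Rätsch and M. Warmuth, J. Mach. Learn. Res. **6**, 995 (2005); S. Arora and S. Kale, STOC (2007).

[16] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[17] Q. Berthet and P. Rigollet, *Complexity theoretic lower bounds for sparse principal component detection*, COLT (2013).

[18] Z. Ma and Y. Wu, Ann. Statist. **43**, 1089 (2015).

[19] M. Brennan and G. Bresler, *Optimal average-case reductions to sparse PCA*, COLT (2019).

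[20] J. Tropp, Found. Comput. Math. **12**, 389 (2012).
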